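\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{Steering control of entire populations of reactive learners by a vanishing minority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated games offer a tractable setting in which to ask how far one committed agent can influence a system of self-interested learners. A fixed strategy can guide a single learner to cooperation, but in a population the learners mostly play, and adapt to, one another. We study reactive players who follow their exact payoff gradients in the donation game with benefit $b$, cost $c$, and error rate $0<\delta<(b-c)/(2b)$. We construct a fixed finite-state strategy that brings all learners to generous Tit-for-Tat from every initial state, for all learning rates, and on every finite undirected weighted network. It suffices that each learner's ratio of games against this strategy to games against peers be at least a prescribed level, which can be taken of order $\delta$ as $\delta\to0$. No fixed strategy with a smooth payoff landscape attains a smaller order. For the class of well-mixed populations (with self-play, and including isolated learners), the optimal level is asymptotic to $\delta\,[(b+c)\ln\frac{b+c}{b-c}-2c]/[4(b-c)]$. The proof rests on a conservation law: the learners' marginal gains from extorting one another sum to zero. The same law shows that each unbending strategy in Chen and Fu's classes A and D fails on some network at a level that does not vanish with $\delta$.
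\end{abstract}

\section{Introduction}

Direct reciprocity explains how cooperation can persist among self-interested individuals who meet repeatedly~\cite{axelrod}. Its simplest model is the iterated donation game, a Prisoner's Dilemma in which a cooperator pays a cost $c>0$ to give the co-player a benefit $b>c$, while a defector pays and gives nothing. Reactive strategies answer the co-player's last move. They include Always Defect (AllD), Tit-for-Tat (TFT), and generous TFT (GTFT), the last of which sustains almost full cooperation despite errors~\cite{ns90,ns92}. Whether selfish players will \emph{learn} such a strategy is a separate question.

Zero-Determinant (ZD) strategies give one player a handle on what the other learns. They enforce a relation $s_X-O=\chi(s_Y-O)$ between the two payoffs, with baseline payoff $O$ and extortion factor $\chi$~\cite{pd}. The limit $\chi=\infty$ gives the equalizers, which fix the co-player's payoff~\cite{bns}. The response of one adapting player to a fixed ZD strategy is analyzed in~\cite{cz,mm}. Chen and Fu reversed the roles and introduced unbending strategies, against which an extortioner gains by becoming fairer~\cite{cf1}. They then determined how two classes of these strategies steer one reactive learner, and named noisy multi-agent systems beyond pairwise interactions as a direction of particular interest~\cite{cf2}.

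The passage to many learners changes the problem, because the dynamics no longer climb a single landscape. Two reactive learners can already end in cooperation, defection, or exploitation, depending on the payoffs and the initial state~\cite{fk}. The work closest to ours on populations is that of Wolfe and Plotkin~\cite{wp}. In their simulations, well-mixed reactive gradient learners reach AllD under uniform learning rates and GTFT under sufficiently variable ones. They prove convergence results along an edge of the strategy square, but have no formal analysis of the passage through its interior. Committed cooperators~\cite{masuda,cm} and unbending players~\cite{cgcf} have been studied in populations that evolve by imitation or reproduction. Learners have also been influenced by agents that themselves keep changing strategy~\cite{meul,zdd}. These results leave open whether a rare player who never changes strategy can control a population of learners.

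In the present work, we show that it can, for reactive gradient learners in the donation game with error rate $\delta$. We call the fixed player a teacher. A learner's exposure is its ratio of games against the teacher to games against peers. For fixed $b$ and $c$ and small $\delta>0$, our results are as follows.
\begin{enumerate}[(i)]
\item An exposure of order $\delta$ for every learner lets one finite-state teacher bring any undirected network to GTFT from any initial state. The teacher does not depend on the network, its size, or the learning rates (Theorem~\ref{thm:net}).
\item This order is optimal among teachers with smooth payoff landscapes, which include all finite-state ones. For well-mixed populations, isolated learners included, we find the exact leading constant (Theorem~\ref{thm:mix}).
\item The unbending strategies of~\cite{cf2} cannot play this role. Each of them fails on a network of four learners at an exposure that does not vanish with $\delta$ (Theorem~\ref{thm:unb}).
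\end{enumerate}
A rare teacher is too weak to overpower the peers. It can, however, push in a direction along which the peer forces cancel over the population, and it can make each small advance irreversible at little cost. This turns the learners, one after another, into near-equalizers, who exert almost no force on their neighbors.

\section{Adaptive Learning Dynamics in Populations of Reactive Players}

\paragraph{Payoff structure -- reactive strategies with errors}
We measure payoffs in units of $b$ and write $\kappa=c/b$. Every intended move, including the teacher's, is flipped independently with probability $\delta$. Throughout,
\[
0<\delta<(1-\kappa)/2,\qquad \rho=1-2\delta>\kappa .
\]
A reactive strategy is a point $z=(p,q)$ of $Q=[\delta,1-\delta]^2$. Its entries are the probabilities, errors included, of cooperating after the co-player has cooperated or defected. We put
\[
r=p-q,\qquad a=r-\kappa,\qquad \theta=\frac{q}{1-r},
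\]
and call $r$ the slope. Against any co-player with long-run cooperation rate $y$, the strategy cooperates at rate $f_z(y)=q+ry$ and earns $y-\kappa f_z(y)$. Thus $\theta$ is its cooperation rate against itself, and the equalizers are the strategies with $a=0$. The most generous equalizer is GTFT,
\[
z^*=(p^*,q^*)=(1-\delta,\ 1-\delta-\kappa),
\]
for which $\theta=1-\delta/(1-\kappa)$.

When $z_i$ meets $z_j$, player $i$ cooperates at rate
\[
x_{ij}=f_{z_i}(x_{ji})=\frac{q_i+r_iq_j}{1-r_ir_j}
\]
and earns $q_j+a_jx_{ij}$. The gradient of this payoff with respect to $z_i$ is
\begin{equation}
g_{ij}=\frac{a_j}{1-r_ir_j}\,(x_{ji},\,1-x_{ji}).
\label{eq:g}
\end{equation}
We write $M=1/(1-\rho^2)$, so that $1/(1-r_ir_j)\le M$.

\begin{proposition}[Extortion is a zero-sum direction]
\label{prop:zero}
For any two reactive strategies,
\begin{equation}
(p_i-1,q_i)\cdot g_{ij}=a_jD_{ij},\quad D_{ij}=\frac{x_{ij}-x_{ji}}{1-r_ir_j}.
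\label{eq:zero}
\end{equation}
Consequently, the vector field $v(z)=a\,(p-1,q)$ satisfies
\[
v(z_i)\cdot g_{ij}+v(z_j)\cdot g_{ji}=0 .
\]
\end{proposition}
\begin{proof}
We have $(p-1,q)\cdot(y,1-y)=f_z(y)-y$. Take $z=z_i$ and $y=x_{ji}$, and note that $D_{ji}=-D_{ij}$.
\end{proof}

\begin{remark}
A reactive strategy is a ZD strategy with $O=(1-\kappa)\theta$ and $\chi=(1-\kappa r)/(r-\kappa)$~\cite{cf2}. At fixed $O$ and for $a\ne0$,
\begin{equation}
v=-a(1-r)\,\partial_r=(1-\kappa)(\chi-1)\,\partial_\chi .
\label{eq:chi}
\end{equation}
So the two players' marginal gains from raising their own $\ln|\chi-1|$ are opposite. For $z_i=z_j$, \eqref{eq:zero} reduces to the classical fact that adaptive dynamics move on circles around TFT~\cite{ns90}.
\end{remark}

\paragraph{Steering control by a fixed teacher}
The \emph{landscape} of a strategy is the expected long-run average payoff $F(z)$ that the reactive strategy $z$ earns against it. A \emph{teacher} is a strategy whose landscape exists and has a Lipschitz gradient on $Q$. Every strategy with finitely many internal states, and possibly random transitions, is a teacher. Indeed, the possible transitions of the joint Markov chain do not depend on $z\in Q$, so $F$ is rational without poles on $Q$. A teacher starts each repeated game afresh and knows nothing about its co-player.

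A \emph{population} consists of $n\ge1$ learners, a network of weights $w_{ij}=w_{ji}\ge0$, teacher weights $e_i>0$, and learning rates $\Omega_i=\mathrm{diag}(\omega_i,\omega_i')$ with positive diagonal entries. The weight $w_{ii}$ stands for games against a copy of oneself. The learners follow
\begin{equation}
\dot z_i=\Omega_i(X_i-o_i),\quad X_i=\sum_jw_{ij}g_{ij}+e_i\nabla F(z_i).
\label{eq:dyn}
\end{equation}
Here $o_i$ consists of those components of $X_i$ that point out of $Q$ when $z_i$ is on its boundary. After rescaling coordinates, \eqref{eq:dyn} is a projected dynamical system on a box with a Lipschitz field. Such a system has a unique absolutely continuous solution for all $t\ge0$ from every initial state~\cite{dn}. Time derivatives are understood almost everywhere.

\begin{definition}[Steering and critical exposure]
Let $d_i=\sum_jw_{ij}$. A population has \emph{exposure at least $\eps$} if $e_i\ge\eps d_i$ for all $i$. It is \emph{well-mixed} if all $w_{ij}$, including $w_{ii}$, equal a common $w\ge0$. The case $w=0$ describes isolated learners. A teacher \emph{steers} a population if $z_i(t)\to z^*$ for all $i$ and all initial states in $Q^n$.

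We denote by $\eps_{\rm net}$ the infimum of those $\eps$ for which one teacher steers all populations with exposure at least $\eps$. We define $\eps_{\rm mix}$ in the same way for well-mixed populations.
\end{definition}

We first show that landscapes can be prescribed exactly. The construction adapts the idea, due to Mossel and Peres~\cite{mp}, of simulating a rational function of an unknown coin bias with a finite automaton. Let $\hat Q\supset Q$ be the parallelogram of all $z\in\mathbb R^2$ with $f_z(\delta),f_z(1-\delta)\in[0,1]$. On $\hat Q$ we have $|r|\le1/\rho$, $|p-p^*|\le1/\rho$, and $1-\kappa r>0$.

\begin{proposition}[Exact design of landscapes]
\label{prop:design}
Let $F$ be a polynomial such that, on $\hat Q$,
\begin{equation}
\delta-\kappa f_z(\delta)<F(z)<1-\delta-\kappa f_z(1-\delta).
\label{eq:feas}
\end{equation}
Then $F$ is the landscape of a finite-state teacher.
\end{proposition}
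\begin{proof}
It suffices that the teacher cooperate at rate $y=(F+\kappa q)/(1-\kappa r)$, that is, intend to cooperate at rate $Y=(y-\delta)/\rho$. By~\eqref{eq:feas} and compactness, there is an integer $L\ge3$ with $1/L<Y<1-1/L$ on $\hat Q$. Put
\begin{gather*}
Z=(LY-1)/(L-2),\\
A=(1-\kappa r)Z,\qquad B=(1-\kappa r)(1-Z).
\end{gather*}
In the affine coordinates $s=f_z(1-\delta)$ and $s'=f_z(\delta)$, both $A$ and $B$ are polynomials that are positive on $[0,1]^2$.

For large $m$, expand them in the Bernstein basis
\[
\tbinom mk s^k(1-s)^{m-k}\tbinom ml s'^{\,l}(1-s')^{m-l},\quad 0\le k,l\le m,
\]
with coefficients $A_{kl}$ and $B_{kl}$. The coefficients of $s^j$ are $\binom kj/\binom mj=(k/m)^j+\mathcal O(1/m)$. Hence $A_{kl}=A(k/m,l/m)+\mathcal O(1/m)$ uniformly, and likewise for $B$. Fix $m$ so that all coefficients are positive, and $\gamma>0$ so that all $\gamma A_{kl}$ and $\gamma B_{kl}$ are less than one.

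The teacher has a mood, C or D, and plays in blocks of $Lm$ rounds. In each block it intends C for $m$ rounds, then D for $m$ rounds, and then the move given by its mood. It counts the cooperative replies $k$ and $l$ to the first and second group of moves. At the end of the block, mood D switches with probability $\gamma A_{kl}$ and mood C with probability $\gamma B_{kl}$.

Against $z$, the counts are independent binomial variables with success probabilities $s$ and $s'$, and they are independent of earlier blocks. The mood is therefore a two-state Markov chain with switching probabilities $\gamma A$ and $\gamma B$. It equals C with long-run frequency $A/(A+B)=Z$. The intended cooperation rate is $[1+(L-2)Z]/L=Y$.
\end{proof}

\section{Steering Control Over Entire Populations}

By Proposition~\ref{prop:zero}, the peers offer no net resistance to motion along $v$, which leads to the equalizers. Resistance arises only at the boundary of $Q$. The field $v$ is aligned with the error-free corner $(1,0)$, so for $0\le r<\kappa$ it points slightly out of $Q$. We now quantify this effect.

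For a network and slopes $r_1,\dots,r_n\in[-\rho,\rho]$, let
\[
\alpha_i=\sum_j\frac{w_{ij}a_j}{1-r_ir_j}.
\]
We distinguish harsh, lenient, and non-reciprocating players,
\begin{gather*}
\cH=\{i:r_i>\kappa\},\qquad \cL=\{i:0<r_i<\kappa\},\\
\cA=\{i:r_i\le0\},
\end{gather*}
and define the boundary loss
\[
\Lambda=\delta\sum_{\cL}|a_i\alpha_i|-\delta\sum_{\cH}|a_i\alpha_i|-(1-\delta)\sum_{\cA}|a_i\alpha_i| .
\]
A continuous function $h:[0,\kappa]\to[0,\infty)$ \emph{covers} the network if, for every choice of slopes,
\begin{equation}
\Lambda\le\delta\sum_{\cL}d_i|a_i|(1-r_i)h(r_i).
\label{eq:cover}
\end{equation}

\begin{theorem}[Criterion for global steering]
\label{thm:crit}
Let $h:[0,\kappa]\to[0,\infty)$ be continuous and assume that
\[
\eps>\frac{\delta}{\rho-\kappa}\int_0^\kappa h(r)\,dr .
\]
Then there is a finite-state teacher, depending only on $\kappa,\delta,\eps$, and $h$, that steers every population with exposure at least $\eps$ whose network is covered by $h$.
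\end{theorem}

The next three subsections give the proof.

\subsection{Construction of the Landscape}

Choose $\nu\in(0,1)$ with $(\delta/\eps)\int_0^\kappa h+3\nu/\rho^2<\rho-\kappa$, and set
\[
\mu=\frac{\delta\nu}{2},\qquad K=1+\frac M\eps+\frac{M^2}{2\mu\eps^2}.
\]
The last parameter is a small mesh $\eta>0$ such that $\kappa/\eta$ is an integer. Define the \emph{label} of $a$ by $\ell(0)=0$ and
\[
\ell(a)=m\eta\sgn a\quad\text{if } m\eta<|a|\le(m+1)\eta,
\]
for integers $m\ge0$. Thus $|a-\ell(a)|\le\eta$, and $\ell(a)=0$ exactly when $|a|\le\eta$.

We use the landscape
\begin{equation}
F(z)=1-\kappa-\delta-\int_0^{a}\psi(s)\,ds-\frac\mu2(p-p^*)^2,
\label{eq:F}
\end{equation}
where $\psi(a)=a\lambda(a)$. The polynomial $\lambda$ is required to be positive on $J=[-1/\rho-\kappa,\,1/\rho-\kappa]$ and to satisfy the following conditions there:
\begin{enumerate}[(a)]
\item $\lambda(a)\ge K$ for $|a|\le\eta$;
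\item $|\psi(a)|\ge\nu$ for $|a|>\eta$, and moreover $|\psi(a)|\ge\nu+(\delta/\eps)h(\kappa+\ell(a))$ for $-\kappa\le a<-\eta$;
\item $|\psi(m\eta)|>2M/\eps+1$ for integers $m\ne0$.
\end{enumerate}
Condition (b) gives a gentle slope toward the equalizers. Condition (c) adds steep steps, whose height can be made negligible.

All three conditions hold once $\lambda>\lambda_0$, where $\lambda_0$ is the bounded positive function, with finitely many discontinuities, given by the stated lower bounds. The isolated points in (c) do not affect integrals, and (b) contributes a Riemann sum of $h$. Hence
\[
\int_J|a|\lambda_0(a)\,da\longrightarrow\frac{2\nu}{\rho}+\frac\delta\eps\int_0^\kappa h\qquad(\eta\to0).
\]
The function $\lambda_0$ has continuous majorants arbitrarily close to it in $L^1(J)$. By the Weierstrass theorem, it also has strict polynomial majorants with this property. For every sufficiently small $\eta$, we can therefore choose $\lambda$ so that
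\[
\int_J|\psi|+\frac{\mu}{2\rho^2}<\rho-\kappa .
\]
Then $\delta<F\le1-\kappa-\delta$ on $\hat Q$. Equality holds only at $z^*$, where $f_{z^*}(1-\delta)<1$. So~\eqref{eq:feas} holds, and Proposition~\ref{prop:design} supplies a finite-state teacher with
\begin{equation}
\nabla F=-\psi(a)\,(1,-1)-\mu(p-p^*)\,(1,0).
\label{eq:gradF}
\end{equation}
One further smallness condition on $\eta$, independent of $\lambda$ and of the population, appears below.

\subsection{Convergence to the Equalizers}

\emph{Step 1: the labels freeze.} Each component of $\sum_jw_{ij}g_{ij}$ is at most $2Md_i\le2Me_i/\eps$ in absolute value. Suppose that $a_i$ is near $m\eta$ with $m\ge1$. By (c) and~\eqref{eq:gradF}, the first component of $X_i$ is negative and the second is positive. Hence $\dot p_i\le0\le\dot q_i$ and $\dot a_i\le0$. In the same way, $\dot a_i\ge0$ near $-m\eta$.

The sets $\{a_i\le m\eta\}$ and $\{a_i\ge-m\eta\}$ are thus forward invariant for all $m\ge1$. Each label $\ell_i=\ell(a_i)$ can only move toward zero, so all labels are constant after a finite time. We work from that time on and show that they all vanish.

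\emph{Step 2: a bounded function.} Define $\bar\alpha_i$, $\cH$, $\cL$, $\cA$, and $\bar\Lambda$ from the constant slopes $\bar r_i=\kappa+\ell_i\in[-\rho,\rho]$. The three sets together contain exactly the learners with $\ell_i\ne0$. Since $\kappa/\eta$ is an integer, the actual slopes satisfy $r_i>\kappa$ on $\cH$, $0\le r_i<\bar r_i$ on $\cL$, and $r_i<0$ on $\cA$. Let
\[
u_i=\begin{cases}
(p_i-1,q_i)+\delta\sgn(\bar\alpha_i)(1,1),& i\in\cH,\\[2pt]
\dfrac{1-\bar r_i}{\rho-\bar r_i}\,(p_i-1+\delta,\ q_i-\delta),& i\in\cL,\\[8pt]
(p_i-1,q_i)-(1-\delta)\sgn(\bar\alpha_i)(1,1),& i\in\cA,
\end{cases}
\]
and $u_i=0$ if $\ell_i=0$.

The vector $\ell_iu_i$ never points out of $Q$:
\begin{itemize}
\item A learner in $\cH$ has $\ell_i>0$ and can touch only the edges $q=\delta$ and $p=1-\delta$. The corresponding components of $u_i$ are $\ge0$ and $\le0$ there.
\item For a learner in $\cL$, the vector $\ell_iu_i$ points toward the corner $(1-\delta,\delta)$ of $Q$.
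\item A learner in $\cA$ has $\ell_i<0$ and can touch only the edges $p=\delta$ and $q=1-\delta$. The corresponding components of $u_i$ are $\le0$ and $\ge0$ there.
\end{itemize}
Therefore $\ell_iu_i\cdot o_i\le0$.

The first component of $u_i$ is affine in $p_i$ alone and the second in $q_i$ alone. Hence $u_i=\Omega_i\nabla E_i(z_i)$ for a quadratic function $E_i$. The function $\Psi=\sum_i\ell_iE_i(z_i)$ is bounded on $Q^n$ and satisfies
\begin{equation}
\dot\Psi\ge\sum_{i,j}w_{ij}\ell_i\,u_i\cdot g_{ij}+\sum_ie_i\ell_i\,u_i\cdot\nabla F(z_i).
\label{eq:Psi}
\end{equation}

\emph{Step 3: the peer forces cancel.} In this step, all constants depend only on $\kappa$ and $\delta$. For $0\le r\le\kappa$, the number $\vartheta=(q-\delta)/(\rho-r)$ lies in $[0,1]$, and
\[
\tfrac{1-r}{\rho-r}(p-1+\delta,q-\delta)=(p-1,q)+\delta(2\vartheta-1)(1,1).
\]
Thus, whenever $\ell_i\neq0$,
\[
u_i=(p_i-1,q_i)+t_i(1,1)+\mathcal O(\eta),
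\]
where $|t_i|\le\delta$ on $\cL$, and $t_i$ is the coefficient in the definition of $u_i$ on $\cH$ and $\cA$. By~\eqref{eq:g} and~\eqref{eq:zero}, the first sum in~\eqref{eq:Psi} equals
\[
\sum_{i,j}w_{ij}\ell_ia_jD_{ij}+\sum_i\ell_it_i\alpha_i+\mathcal O(\eta)\sum_id_i|\ell_i| .
\]
Replacing $a_j$ by $\ell_j$ and $\alpha_i$ by $\bar\alpha_i$ changes only the error term. Now $\sum_{i,j}w_{ij}\ell_i\ell_jD_{ij}=0$, because $w$ is symmetric and $D$ is antisymmetric. The choice of $t_i$ gives $\sum_i\ell_it_i\bar\alpha_i\ge-\bar\Lambda$. By~\eqref{eq:cover} and $d_i\le e_i/\eps$, the first sum in~\eqref{eq:Psi} is at least
\begin{equation}
-\frac\delta\eps\sum_{\cL}e_i|\ell_i|(1-\bar r_i)h(\bar r_i)-\frac{C\eta}{\eps}\sum_ie_i|\ell_i|,
\label{eq:peer}
\end{equation}
with $C=C(\kappa,\delta)$. We require $C\eta/\eps\le\delta\nu/2$.

\emph{Step 4: the teacher's forces add up.} For $\ell_i\ne0$, put $\sigma_i=-u_i\cdot(1,-1)$. On $\cH\cup\cA$ we have $\sigma_i=1-r_i\ge2\delta$. On $\cL$,
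\[
\sigma_i=(1-\bar r_i)\frac{\rho-r_i}{\rho-\bar r_i}\in[1-\bar r_i,\,2],
\]
and $1-\bar r_i>2\delta$. The first component of $u_i$ is at most $2$ in absolute value; on $\cL$ it is bounded by $\sigma_i$. Since $\psi(a_i)$ has the sign of $\ell_i$, \eqref{eq:gradF} gives
\[
\ell_i\,u_i\cdot\nabla F(z_i)\ge|\ell_i|\big(\sigma_i|\psi(a_i)|-2\mu\big).
\]
By (b) and $2\mu=\delta\nu$, the second sum in~\eqref{eq:Psi} is at least
\[
\frac\delta\eps\sum_{\cL}e_i|\ell_i|(1-\bar r_i)h(\bar r_i)+\delta\nu\sum_ie_i|\ell_i| .
\]
Adding~\eqref{eq:peer}, we obtain
\begin{equation}
\dot\Psi\ge\sum_i\ell_i\,u_i\cdot X_i\ge\frac{\delta\nu}2\sum_ie_i|\ell_i| .
\label{eq:gain}
\end{equation}
The right-hand side is constant in time and $\Psi$ is bounded. Hence every $\ell_i$ is zero. All learners therefore enter the strip $|a|\le\eta$ in finite time and stay there.

\subsection{Convergence to Generous Tit-for-Tat}

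Write $\xi_i=p_i-p^*$, so that $z_i-z^*=(\xi_i,\xi_i-a_i)$, and let
\[
W=\tfrac12\sum_i(z_i-z^*)\cdot\Omega_i^{-1}(z_i-z^*).
\]
Since $z^*\in Q$, we have $(z_i-z^*)\cdot o_i\ge0$. In the strip, (a) gives
\[
(z_i-z^*)\cdot\nabla F(z_i)\le-Ka_i^2-\mu\xi_i^2 .
\]
By~\eqref{eq:g},
\begin{align*}
(z_i-z^*)\cdot g_{ij}&\le M|a_j|(|\xi_i|+|a_i|)\\
&\le\frac{\mu\eps}2\xi_i^2+\frac{M^2}{2\mu\eps}a_j^2+\frac M2(a_i^2+a_j^2).
\end{align*}
We sum with the symmetric weights and use $d_i\le e_i/\eps$ and the definition of $K$. This yields
\begin{equation}
\dot W\le\sum_i(z_i-z^*)\cdot X_i\le-\sum_ie_i\Big(a_i^2+\frac\mu2\xi_i^2\Big).
\label{eq:W}
\end{equation}
So $W$ tends to zero exponentially, and Theorem~\ref{thm:crit} is proved.\hfill$\square$

\begin{remark}
The limit is also fair to the teacher. At $z^*$ its cooperation rate is $(F+\kappa q^*)/(1-\kappa^2)=1-\delta/(1-\kappa)$. In the original units, both players in every pair then earn $b-c-\delta b$.
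\end{remark}

The result carries over to the discrete updates used in~\cite{wp}.

\begin{corollary}[Finite learning steps]
\label{cor:disc}
For the teacher of Theorem~\ref{thm:crit} there is $s_0>0$, independent of the population, with the following property. The conclusion also holds for the simultaneous updates $z_i^+=z_i+\Omega_iX_i$, clipped to $Q$, whenever $e_i\max(\omega_i,\omega_i')\le s_0$ for all $i$.
\end{corollary}
\begin{proof}
Constants may now depend on $F$ and $\eps$. We have $|X_i|=\mathcal O(e_i)$, so steps have length $\mathcal O(s_0)$. The inequality in (c) holds on a fixed neighborhood of each of its finitely many points. Hence Step~1 remains valid for small $s_0$.

Next, $\Omega_i^{-1}(z_i^+-z_i)=X_i-o_i$ with $o_i$ an outward normal at $z_i^+$. Once the labels are constant, expanding $E_i$ at $z_i^+$ gives
\[
\Psi^+-\Psi\ge\sum_i\ell_i\,u_i\cdot X_i-\mathcal O(s_0)\sum_ie_i|\ell_i| .
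\]
For small $s_0$, \eqref{eq:gain} again forces all labels to vanish.

Finally, clipping does not increase $W$, so
\[
W^+-W\le\sum_i(z_i-z^*)\cdot X_i+\frac{s_0}2\sum_i\frac{|X_i|^2}{e_i}.
\]
We have $\nabla F(z^*)=0$ and $|\sum_jw_{ij}g_{ij}|^2\le M^2d_i\sum_jw_{ij}a_j^2$. Thus the last sum is $\mathcal O(\sum_ie_i|z_i-z^*|^2)$, which~\eqref{eq:W} absorbs for small $s_0$.
\end{proof}

\section{The Impact of Population Structure on Steered Learning Dynamics}

\subsection{Arbitrary Networks}

\begin{theorem}[One teacher for all networks]
\label{thm:net}
Assume that
\[
\eps>\frac{(1+\kappa)\artanh\kappa}{1-\kappa-2\delta}\,\delta .
\]
Then one finite-state teacher steers all populations with exposure at least $\eps$.
\end{theorem}
\begin{proof}
Fix $0<r<\kappa$. On $[-1,1]$, the function $s\mapsto(s-\kappa)/(1-rs)$ increases from $-(1+\kappa)/(1+r)<-1$ to $(1-\kappa)/(1-r)<1$. Hence $|\alpha_i|\le d_i(1+\kappa)/(1+r_i)$ on $\cL$, and $h(r)=(1+\kappa)/(1-r^2)$ covers every network. Apply Theorem~\ref{thm:crit}.
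\end{proof}

\subsection{Well-Mixed Populations}

We next show that an exposure of order $\delta$ is necessary. The relevant constant is
\[
I=\int_0^\kappa\frac{(\kappa-r)\,dr}{(1+r)(1-r)^2}=\frac{(1+\kappa)\artanh\kappa-\kappa}{2}.
\]

\begin{proposition}[The barrier around defection]
\label{prop:barrier}
Consider any teacher and a well-mixed population with $w>0$, $e_i=\eps d_i$, and all learning rates equal. Let all learners start at AllD, $(\delta,\delta)$. Their cooperation rate with one another stays below $\delta/(1-\kappa)$ forever if
\begin{enumerate}[(i)]
\item $\eps\le\delta I$, or
\item $\eps\le\delta I/(1-\kappa+\delta)$ and the teacher steers an isolated learner.
\end{enumerate}
In either case the teacher does not steer this population.
\end{proposition}
\begin{proof}
By uniqueness, all learners follow the same path $z(t)$. Suppose that $\theta$ first reaches $\hat\theta=\delta/(1-\kappa)$ at time $T$. The path $\Gamma=z([0,T])$ has no self-intersection. Otherwise uniqueness would make the solution eventually periodic, and $z(T)$ would have been visited earlier.

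Let $\tau(r)=(\kappa-r)/(1+r)$, a decreasing function. Since $(1-r)\,d\theta=\theta\,dp+(1-\theta)\,dq$, the common peer gradient $g$ satisfies $g\cdot dz=-\tau(r)\,d\theta$. The dynamics give $(g+\eps\nabla F)\cdot\dot z\ge0$, so
\begin{equation}
\eps\,[F(z(T))-F(\delta,\delta)]\ge\int_\Gamma\tau(r)\,d\theta .
\label{eq:work}
\end{equation}

View $\Gamma$ in the $(\theta,r)$-plane. On $Q$ we have $\theta\ge\delta$, with equality only at AllD. The constraint $q\ge\delta$ reads $r\le1-\delta/\theta$. So $\Gamma$ is a rectifiable simple arc across the strip $\delta<\theta<\hat\theta$, lying on or below the curve $r=1-\delta/\theta$. Close it by two vertical segments and a segment of the line $r=1$. The resulting Jordan curve is positively oriented and encloses all points of the strip with $1-\delta/\theta<r<1$. As $-\tau'>0$, Green's theorem gives
\[
\int_\Gamma\tau\,d\theta-\tau(1)(\hat\theta-\delta)\ge\int_\delta^{\hat\theta}\big[\tau(1-\delta/\theta)-\tau(1)\big]d\theta .
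\]
Substituting $\theta=\delta/(1-r)$, we find $\int_\Gamma\tau\,d\theta\ge\delta I$.

Every teacher cooperates at a rate in $[\delta,1-\delta]$. Hence $F(\delta,\delta)\ge(1-\kappa)\delta>0$ and $F<1$, and~\eqref{eq:work} contradicts (i). In case (ii), $F$ is nondecreasing along the paths of an isolated learner, all of which tend to $z^*$. Therefore
\[
F\le F(z^*)\le(1-\kappa)(1-\delta)+\kappa^2\delta<1-\kappa+\delta,
\]
which again contradicts~\eqref{eq:work}. The last claim holds because $\theta=1-\hat\theta>\hat\theta$ at $z^*$.
\end{proof}

This barrier concerns identical learners at a single initial state. To leading order, no other well-mixed population or initial state is harder to steer.

\begin{theorem}[Sharp critical exposure]
\label{thm:mix}
Let $\zeta=\delta\kappa/(\rho-\kappa)$. Then
\[
\frac{\delta I}{1-\kappa+\delta}\le\eps_{\rm mix}\le\frac{\delta\,[I-\zeta\ln(1-\kappa)]}{1-\kappa-2\delta},
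\]
and every $\eps$ above the upper bound is achieved by a finite-state teacher. In particular, for fixed $b>c>0$,
\[
\lim_{\delta\to0}\frac{\eps_{\rm mix}}{\delta}=\frac{(b+c)\ln\frac{b+c}{b-c}-2c}{4(b-c)},
\]
and $\eps_{\rm net}=\Theta(\delta)$ as $\delta\to0$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:barrier}(ii). By Theorem~\ref{thm:crit}, the upper bound follows if
\[
h(r)=\frac1{1-r}\Big(\frac{\kappa-r}{1-r^2}+\zeta\Big)
\]
covers every well-mixed network. Inequality~\eqref{eq:cover} is homogeneous in $w$, so we may take $w=1/n$. Then $d_i=1$ and $\alpha_i=\alpha(r_i)$, where
\[
\alpha(r)=\frac1n\sum_j\frac{a_j}{1-rr_j}.
\]
The function $\beta(r)=(1-\kappa r)\alpha(r)$ is nondecreasing, since
\[
\beta'(r)=\frac1n\sum_j\frac{a_j^2}{(1-rr_j)^2}.
\]
A related monotonicity argument is used on the edges of $Q$ in~\cite{wp}. We write $|\alpha|=\alpha_++\alpha_-$ and treat the two contributions to $\Lambda$ separately.

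For the positive parts, $a_i[\beta_+(r_i)-\beta_+(\kappa)]\ge0$ for every $i$. Hence
\[
\sum_ia_i\alpha_+(r_i)\ge\beta_+(\kappa)\sum_i\frac{a_i}{1-\kappa r_i}=n\beta_+(\kappa)\alpha(\kappa)\ge0 .
\]
It follows that $\sum_{\cL}|a_i|\alpha_+(r_i)\le\sum_{\cH}|a_i|\alpha_+(r_i)$. The positive parts thus contribute at most zero to $\Lambda$.

For the negative parts, put $S=\frac1n\sum_{\cA}|a_j|$. Since $\beta_-$ is nonincreasing,
\begin{align*}
\sum_{\cL}|a_i|\alpha_-(r_i)&\le\frac{n\kappa\,\beta_-(0)}{1-\kappa^2},\\
\sum_{\cA}|a_i|\alpha_-(r_i)&\ge\frac{nS\,\beta_-(0)}{1+\kappa}.
\end{align*}
If $S\ge\zeta$, then $(1-\delta)S\ge\delta\kappa/(1-\kappa)$, so the negative parts also contribute at most zero. If $S<\zeta$, then for $i\in\cL$,
\[
\alpha_-(r_i)\le\zeta+\frac1n\sum_{j\in\cL}\frac{|a_j|}{1-r_ir_j},
\]
because $1-r_ir_j\ge1$ for $j\in\cA$. The inequality $(1-r_ir_j)^2\ge(1-r_i^2)(1-r_j^2)$ and Cauchy--Schwarz now give
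\[
\sum_{\cL}|a_i|\alpha_-(r_i)\le\sum_{\cL}|a_i|\Big(\zeta+\frac{|a_i|}{1-r_i^2}\Big).
\]
This proves~\eqref{eq:cover}.

After division by $\delta$, both bounds on $\eps_{\rm mix}$ tend to $I/(1-\kappa)$, which is the stated limit. The claim about $\eps_{\rm net}$ follows from $\eps_{\rm mix}\le\eps_{\rm net}$ and Theorem~\ref{thm:net}.
\end{proof}

\begin{example}[One teacher among three thousand learners]
Take $b=2c$ and $\delta=10^{-3}$, the parameters simulated in~\cite{wp}. Theorem~\ref{thm:mix} gives
\[
3.23\times10^{-4}<\eps_{\rm mix}<3.27\times10^{-4}.
\]
Adding one teacher to a round robin of $n$ learners with self-play gives exposure $1/n$. A single fixed player can therefore bring $3000$ learners to GTFT from every initial state. No teacher that steers an isolated learner can do so for $3100$. On an arbitrary undirected network, one game with the teacher per $600$ games with peers suffices.
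\end{example}

\section{The Impact of Unbending Strategies on Populations of Learners}

Outside a thin strip, the landscape~\eqref{eq:F} rewards a harsh learner for moving toward the equalizers, that is, for \emph{raising} $\chi$. An unbending strategy does the opposite. By definition~\cite{cf1,cf2}, it is a memory-one strategy against which, in the error-free game, an extortioner ($O=0$, $\chi>1$) has a payoff that depends on $\chi$ alone and has negative derivative. Every strategy in classes A and D of~\cite{cf2} also \emph{retaliates}: after cooperating against a defection, it defects with positive probability.

\begin{theorem}[Unbending players need a nonvanishing exposure]
\label{thm:unb}
Fix $\kappa$ and an unbending strategy that retaliates, and use it as the teacher. There is $\eps_0>0$ such that, for all sufficiently small $\delta$, some population of four learners with exposure at least $\eps_0$ has a rest point at which every learner has $\theta\le1/2$.
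\end{theorem}
\begin{proof}
Let $F_\delta$ be the landscape at error rate $\delta$. If $p,q<1$, the learner can defect twice in a row, so mutual defection is accessible from every outcome even when $\delta=0$. The stationary distribution is then unique, and $F_\delta(z)$ is smooth in $(\delta,z)$ up to $\delta=0$ for $z\in[0,1)^2$.

By~\eqref{eq:chi}, $v\cdot\nabla F_0<0$ at the extortioners $(p,0)$ with $\kappa<p<1$. Choose a nearby interior point $z_1$ with $a_1>0$, $0<\theta_1<1/2$, and $v(z_1)\cdot\nabla F_0(z_1)<0$. Let $z_2=(0,\theta_1/(1-\theta_1))$, so that $\theta_2=\theta_1$ and $a_2<0$. Let $z_3$ and $z_4$ be interior points with $\theta_3=\theta_4=1/2$ and $a_4<0<a_3$.

Consider the following vectors in $(\mathbb R^2)^4$, with unspecified entries equal to zero:
\begin{enumerate}[(i)]
\item for each $i$, the vector with $g_{ii}$ in place $i$;
\item for each $i<j$, the vector with $g_{ij}$ in place $i$ and $g_{ji}$ in place $j$;
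\item the vector with $\nabla F_0(z_1)$ in place $1$;
\item the vector with $(1,0)$ in place $2$.
\end{enumerate}
We claim that the origin is interior to their convex hull. It suffices to show that a vector $V=(a_iu_i)_{i\le4}$ having nonnegative inner product with all of them is zero.

Write $u_i(y)=u_i\cdot(y,1-y)$. From (i) and (ii),
\[
u_i(\theta_i)\ge0,\qquad a_ia_j\,[u_i(x_{ji})+u_j(x_{ij})]\ge0 .
\]
For the pairs $\{1,2\}$ and $\{3,4\}$ we have $x_{ij}=x_{ji}=\theta_i$ and $a_ia_j<0$. Hence $u_i(\theta_i)=0$ for all $i$, which means that $u_i=m_i(p_i-1,q_i)$ for scalars $m_i$. The inequalities become $a_ia_j(m_i-m_j)(x_{ij}-x_{ji})\ge0$, where
\[
x_{ij}-x_{ji}=\frac{(1-r_i)(1-r_j)(\theta_i-\theta_j)}{1-r_ir_j}.
\]
The four remaining pairs give $m_1\le m_3\le m_2\le m_4\le m_1$. Thus $V=m\,(v(z_i))_{i\le4}$ for a single scalar $m$. Vector (iii) forces $m\le0$ and vector (iv) forces $m\ge0$. This proves the claim.

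For small $\delta$, move $z_2$ horizontally to the edge $p=\delta$ and replace $F_0$ by $F_\delta$. By continuity, the convex hull still contains a fixed ball about the origin. The bounded vector $-(\nabla F_\delta(z_i))_{i\le4}$ is therefore a nonnegative combination of (i)--(iv), with coefficients bounded independently of $\delta$.

Take the coefficients of (i) and (ii) as the weights $w_{ij}$. Let $e_1$ be one plus the coefficient of (iii), and let $e_2=e_3=e_4=1$. Then $X_1=X_3=X_4=0$, while $X_2$ is a nonnegative multiple of the outward normal $(-1,0)$. This is a rest point of~\eqref{eq:dyn}. Since the weights are bounded, the exposure is bounded below independently of $\delta$.
\end{proof}

\section{Discussion \& Conclusion}

We have shown that steering control extends from one reactive learner to whole populations that learn from one another in the donation game. For fixed payoffs, the exposure required is proportional to the error rate, whatever the size or the shape of the undirected network. In well-mixed populations it is set, to leading order, by the work needed to carry identical learners along the unforgiving edge of the square from AllD to the first equalizer.

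The mechanism differs from the pairwise one. An unbending player pushes an extortioner toward TFT. In a population, peers can absorb this push, and Theorem~\ref{thm:unb} shows that they can bring learning to a halt. Our teacher first draws the learners toward the equalizers, where they stop influencing one another. A faint reward for generosity then suffices to move all of them to GTFT.

The same mechanism is also a vulnerability. The proof of Theorem~\ref{thm:crit} uses only that $z^*$ is an equalizer in $Q$, so it applies unchanged to any $p^*\in[\kappa+\delta,1-\delta]$. At the same exposure, a fixed player can thus set the cooperation rate of the entire population to any value between $\delta/(1-\kappa)$ and $1-\delta/(1-\kappa)$.

Our results assume reactive learners, exact gradients, symmetric weights, and some contact between every learner and the teacher. We have not bounded the teacher's number of states or the length of the transient, and we do not claim that the rest points of Theorem~\ref{thm:unb} are stable. The leading constant of $\eps_{\rm net}$ remains open. It would be especially interesting to know whether Proposition~\ref{prop:zero} has a counterpart for general memory-one learners, since it is the reason that a rare player can have so large an effect.

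\end{document}
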